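# A Short Proof of the Kou–Markowsky–Berman Bound for Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $G$ be a connected undirected graph with nonnegative edge lengths, and let $S$ be a set of at least two of its vertices. Kou, Markowsky and Berman proved that their spanning tree heuristic connects $S$ by a tree at most $2\left(1-\frac1l\right)$ times as long as a minimal Steiner tree, where $l$ is the number of leaves of the latter. We prove the same theorem by one short induction, with no tour of the optimal tree, no averaging and no shortcutting. The constant comes from one observation: if the edges at $k$ leaves of a tree are each shortened by $\varepsilon$, the tree loses $k\varepsilon$, while every spanning tree on those leaves loses $2(k-1)\varepsilon$.

## Introduction

Throughout, $G=(V,E,d)$ is a finite connected undirected graph in which each edge $e$ has a *length* $d(e)\ge 0$. We write $d(F)$ for the sum of the edge lengths of a graph $F$. The *distance* in $F$ between two vertices is the least length of a path of $F$ joining them. A *leaf* is a vertex of degree one.

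We are given a set $S\subseteq V$ of *terminals* (called Steiner points in [1]). A *Steiner tree* is a tree in $G$ containing every terminal, and it is *minimal* if no Steiner tree is shorter. A single terminal needs no edges, so the problem is of interest only for $|S|\ge2$.

If $F$ is a connected graph with edge lengths and $X$ is a nonempty set of its vertices, a *spanning tree on $X$* is a spanning tree of the complete graph on $X$, each edge having as its length the distance in $F$ between its ends. We denote the least length of such a tree by $m(F,X)$.

Finding a minimal Steiner tree is NP-hard [2]. Kou, Markowsky and Berman [1] showed that a heuristic running in time $O(|S||V|^2)$ comes within a factor $2\left(1-\frac1l\right)$ of the optimum, where $l$ counts the leaves of a minimal Steiner tree. The shortest earlier proof known to us is theirs, with Euler's theorem or depth-first search in place of their lemma. It has four parts:

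1. Construct a closed walk that uses every edge of the optimal tree twice.
2. Cut the walk at the leaves into $l$ pieces, and discard a piece of at least average length.
3. Check that the remaining walk still visits every terminal, including those that are not leaves.
4. Shortcut this walk to a path on the terminals.

Such a walk also gives the textbook proof [3] of the factor 2, a bound attributed to Moore in [4]. A variant walks from one end of a longest path to the other [5, proof of Lemma 11]. Analyses by linear programming [6, 7] give the factor $2\left(1-\frac1{|S|}\right)$.

The proof below has none of the four parts, and it never puts the terminals in an order. If some terminal is not a leaf of the tree, we split the tree there. Otherwise we shorten the edges at all the terminals equally until one of them disappears. The only estimate needed is $2(k-1)\le 2\left(1-\frac1l\right)k$ for $k\le l$.

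Neither operation is new. Splitting at terminals is the classical decomposition into full components [4]. Shortening the edges at the terminals and contracting an edge of length zero is the step of Bar-Yehuda's local ratio algorithm for Steiner forests [8], a counterpart of the dual growth in [7]. That is the earlier argument closest to ours. It performs the step on the input graph, and it needs a count of degrees in a forest to bound the effect on the solution. Our contribution is to perform the step on the optimal tree, after splitting. Both changes in length are then known exactly, and the number of leaves enters directly. We have not found this proof in the literature.

## Heuristic Algorithm

We restate the algorithm of [1]. Ties may be broken in any way.

**Algorithm H**

INPUT: the graph $G$ and the set $S$ of terminals

OUTPUT: a Steiner tree $T_H$

*Step 1.* Compute the distance in $G$ between every two terminals.

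*Step 2.* Using these distances, choose a spanning tree $T_1$ on $S$ of least length. This length is $m(G,S)$.

*Step 3.* For each edge of $T_1$, choose a shortest path of $G$ between its ends. Let $G_S$ be the union of these paths.

*Step 4.* Choose a spanning tree of $G_S$ of least length.

*Step 5.* Remove nonterminal leaves from this tree until there are none, and call the result $T_H$.

The graph $G_S$ is connected and contains $S$, so $T_H$ is a Steiner tree. The shortest paths from one vertex, and likewise a spanning tree of least length, can be found in time $O(|V|^2)$ [9]. Step 1 therefore takes time $O(|S||V|^2)$, and each later step takes time $O(|V|^2)$.

## Example

We illustrate the two operations before giving the proof. Let $T$ be a tree with two inner vertices $u,v$ and four terminal leaves $a,b,x,y$, whose edges

$$\{u,a\},\ \{u,b\},\ \{u,v\},\ \{v,x\},\ \{v,y\}$$

have lengths $1,3,2,2,4$. Then $d(T)=12$. The shortest spanning tree on the terminals has edges $\{a,b\},\{a,x\},\{x,y\}$, so $m(T,S)=4+5+6=15$.

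Shorten the four leaf edges by 1. This lowers $d$ by 4 and $m$ by 6, and moves the terminal $a$ to $u$. Splitting at $u$ gives an edge of length 2 and a star with edges of lengths $2,1,3$. Shorten the three edges of the star by 1. This lowers $d$ by 3 and $m$ by 4, and moves $x$ to $v$. Splitting at $v$ gives edges of lengths 1 and 2. For a single edge between two terminals, $m$ and $d$ agree. Altogether,

$$d(T)=4+2+3+1+2,\qquad m(T,S)=6+2+4+1+2 .$$

Each term of the second sum is at most $2\left(1-\frac14\right)$ times the corresponding term of the first.

## Worst Case Performance of Algorithm H

The work is done by a lemma about trees.

**Lemma.** *Let $l\ge2$ and $c=2\left(1-\frac1l\right)$. If $T$ is a tree with nonnegative edge lengths and at most $l$ leaves, and $X$ is a nonempty set of its vertices, then*

$$m(T,X)\le c\,d(T).$$

*Proof.* We use induction on the number of edges. If there is at most one edge, then $m(T,X)\le d(T)\le c\,d(T)$. Let $T$ have at least two edges. Deleting a leaf creates at most one new leaf, so every subtree of $T$ has at most $l$ leaves. The induction hypothesis thus applies to every proper subtree, with any nonnegative lengths.

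*Case 1: some $s\in X$ is not a leaf.* Write $T$ as the union of two proper subtrees $A$ and $B$ having only $s$ in common. A spanning tree on $X\cap A$ and one on $X\cap B$ meet at $s$, and together form a spanning tree on $X$. Hence

$$m(T,X)\le m(A,X\cap A)+m(B,X\cap B)\le c\,d(A)+c\,d(B)=c\,d(T).$$

*Case 2: $X$ consists of $k\le l$ leaves.* No two leaves of $T$ are adjacent, so these leaves lie on $k$ distinct edges. Let $\{s,v\}$ be a shortest of these edges, with $s\in X$ and $v\notin X$, and subtract its length $\varepsilon$ from all $k$ of them. The length of the tree falls by $k\varepsilon$. The distance between any two vertices of $X$ falls by $2\varepsilon$, so the length of every spanning tree on $X$ falls by $2(k-1)\varepsilon$.

The edge $\{s,v\}$ now has length zero. We can therefore delete $s$ and put $v$ in its place in $X$ with no further change in these lengths. Call the resulting tree and set $T'$ and $X'$. Since $2(k-1)=2\left(1-\frac1k\right)k\le ck$, we obtain

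$$m(T,X)=m(T',X')+2(k-1)\varepsilon\le c\,d(T')+ck\varepsilon=c\,d(T).\qquad\square$$

The main theorem of [1] follows at once.

**Theorem 1** (Kou, Markowsky and Berman). *Let $G$ be a connected undirected graph with nonnegative edge lengths, and let $S$ be a set of at least two terminals. Let $T_H$ be any output of Algorithm H, and let $T_{\mathrm{MIN}}$ be any minimal Steiner tree. If $T_{\mathrm{MIN}}$ has $l$ leaves, then*

$$d(T_H)\le 2\left(1-\frac1l\right)d(T_{\mathrm{MIN}}).$$

*Moreover, $d(T_H)\le 2\left(1-\frac1{|S|}\right)d(T_{\mathrm{MIN}})$.*

*Proof.* The tree $T_H$ lies in the union of the paths chosen in Step 3, whose lengths add up to $m(G,S)$. Distances in $G$ are no greater than distances in $T_{\mathrm{MIN}}$. By the lemma,

$$d(T_H)\le m(G,S)\le m(T_{\mathrm{MIN}},S)\le 2\left(1-\frac1l\right)d(T_{\mathrm{MIN}}).$$

For the last assertion, remove nonterminal leaves from $T_{\mathrm{MIN}}$ until there are none. This gives a minimal Steiner tree with at most $|S|$ leaves, to which the first assertion applies. $\square$

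For completeness, we recall the example of [1] showing that the constant cannot be lowered. Its optimal tree is a star with equal edges, whose entire length is removed by one application of Case 2.

**Theorem 2** (Kou, Markowsky and Berman). *For each $l\ge2$, there is an input with a minimal Steiner tree of length $l$ having $l$ leaves, on which Algorithm H, for some way of breaking ties, returns a tree of length $2(l-1)$.*

*Proof.* Take $l$ terminals and join every two by an edge of length 2. Add one more vertex $z$, joined to each terminal by an edge of length 1. A Steiner tree containing $z$ has $l$ edges, and so has length at least $l$. A Steiner tree avoiding $z$ has length $2(l-1)\ge l$. The star centered at $z$, which has length $l$ and $l$ leaves, is therefore minimal.

Each edge between two terminals is a shortest path, so Step 3 may choose only such edges. The output then avoids $z$ and has length $2(l-1)$. $\square$
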